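# Simultaneous Feature Unlearning via Common Independent Complements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Can one release be the optimal unlearning of several features at once? For one feature, Xu and Strohmer show that the optimal releases are those that are independent of the feature and, together with it, determine the record. We characterize when a single deterministic release has this property for each of finitely many features. The features may be linear, with an arbitrary data density, or piecewise analytic, with a piecewise continuous density. Provided that no two features have locally the same level sets, such a release exists if and only if no feature is locally a function of another. This extends Sudakov's theorem on common independent complements from two coordinates to any number of overlapping, nonlinear features. For linear features, simultaneous optimality costs arbitrarily little extra distortion. Its price is sensitivity: for regular densities, accuracy $\varepsilon$ is attainable with Lipschitz constants polynomial in $1/\varepsilon$, and polynomial growth is necessary even for Gaussian data.

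## 1 Introduction

Feature unlearning replaces a record $X$ by a release $S=f(X)$ that is independent of a designated feature $Z=\phi(X)$. Xu and Strohmer [1] evaluate the release by *lifted* utilities such as $I(Y;S,Z)$. Under absolute continuity assumptions, they prove that an independent release is optimal for every target $Y$ exactly when $(S,Z)$ determines the record. They also prove that the Wasserstein barycenter gives such a release [1, Lemma 4.2, Theorem 4.3].

A record usually has more than one sensitive feature. Suppose it consists of height and weight, and the curator must hide height, weight and body mass index. The barycenter suggests two approaches.

- **One release per feature.** Each is optimal for its own feature, but may expose the other two.
- **One release for the tuple of features.** This hides all three, but in our example it must be constant.

**Problem statement.**

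> *Given features $Z_1,\dots,Z_m$ of a record, when does a single release solve the optimal unlearning problem for every $Z_j$?*

Conditionally on such a release, each feature must keep its original law and must also determine the entire record. In the example, each conditional law must therefore reproduce three prescribed densities while living on a set on which all three features are injective. We show that this can be arranged.

### 1.1 Contribution and organization

- **Characterization.** We allow two families: protected features, which the release must hide, and keys, each of which must complete it. Theorem 4.2 shows that the only obstruction is a key that is locally coarser than a protected feature. The number of features and their dimensions play no further role.
- **No loss in distortion.** For linear features, every release that has a density and hides the protected features is a limit of releases that every key completes (Theorem 4.1).
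- **A Birkhoff–von Neumann theorem of every strength.** Every density on $\mathbb R^n$ is a mixture of laws that have its $t$-dimensional coordinate marginals and under which any $t$ coordinates determine the rest (Corollary 4.1).
- **Sensitivity.** Theorem 5.1 and Proposition 5.1 give polynomial upper and lower bounds on the Lipschitz constants needed for decoding.

Section 2 gives the definitions and the obstruction. Section 3 sets up a relaxed problem, Section 4 proves the main theorems, and Section 5 treats sensitivity. The longer proofs are in the appendices.

### 1.2 Related work

**Independent complements.** An optimal release for one feature is an independent complement in the sense of Rokhlin [2]. The same two requirements appear in recent work on erasing one concept [3]. The closest earlier result is due to Sudakov [4]: for any density on the square, the two coordinates have a common independent complement. This is a continuous version of the Birkhoff–von Neumann theorem. Our theorem contains it, with a different proof. We know of no published extension to general overlapping or nonlinear features.

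**Independence from several features.** Romanovskii and Sudakov [5] study partitions independent of several given ones. Gutmann, Kemperman, Reeds and Shepp [6] construct sets with prescribed marginals in finitely many directions. Rassouli, Rosas and Gündüz [7] maximize the information in a release that is independent of each coordinate, mainly on finite alphabets. These works do not give a general recovery theorem.

**Methods.** Finding a bijective coupling as a Baire-generic coupling is an idea of Burton and Rothstein [8]. Our nonlinear step adapts the localized plane waves of De Lellis and Székelyhidi [9]. Solving underdetermined linear equations by differential operators follows Gromov [10]. Lemma A.1 is a form of the Ore condition, proved by the standard filtration argument for rings of differential operators [11].

### 1.3 Tools and notation

We write $\psi_\#\pi$ for the image of a possibly signed measure, and identify densities with measures. For $h\in L^1$, set
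$$\omega_h(\delta)=\sup_{|v|\le\delta}\|h(\cdot+v)-h\|_1,\qquad [h]=\sup_{\delta>0}\omega_h(\delta)/\delta .$$
Always $\omega_h(\delta)\to0$ as $\delta\to0$, and $[h]<\infty$ means that $h$ has bounded variation. The letter $C$ denotes constants that may change from line to line.

## 2 Definitions & Obstructions

Throughout, $X\in\mathbb R^n$ is the complete record. Its law $\mu$ has a density, and $D\subset\mathbb R^n$ is an open set with $\mu(D)=1$.

**Definition 2.1 (Feature).** A *feature* is a real-analytic map $\phi:D\to\mathbb R^k$, $1\le k<n$, whose Jacobian has rank $k$ almost everywhere. We write $K_\phi(x)=\ker\nabla\phi(x)$.

In particular, $\phi(X)$ has a density. The set $D$ may be disconnected, so the definition covers ReLU and sigmoid networks whose outputs have densities. We work in either of two settings.

- **(Lin)** $D=\mathbb R^n$, all features are linear, and the density of $X$ is arbitrary.
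- **(An)** The density of $X$ is continuous on $D$. After shrinking $D$, we take it to be positive there.

**Definition 2.2 (Realization).** Let $\mathcal P\neq\emptyset$ and $\mathcal R$ be finite families of features, called *protected features* and *keys*. A release $S\in\mathbb R^d$ *realizes* $(\mathcal P,\mathcal R)$ if

1. $S\perp\phi(X)$ for each $\phi\in\mathcal P$;
2. $X$ is almost surely a Borel function of $(S,\kappa(X))$ for each $\kappa\in\mathcal R$.

It is *deterministic* if $S=f(X)$ with $f$ Borel. It is *simultaneously optimal* for $\mathcal P$ if it realizes $(\mathcal P,\mathcal P)$.

A deterministic simultaneously optimal release has $\sigma(S,\phi(X))=\sigma(X)$ up to null sets for every $\phi\in\mathcal P$. It therefore maximizes each lifted utility of [1, Theorem 4.3], for every target and every protected feature.

**Standing assumption.** If $\phi\in\mathcal P$ and $\kappa\in\mathcal R$ are different maps, then $K_\phi(X)\ne K_\kappa(X)$ almost surely.

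In (Lin) this loses nothing, because linear features with the same kernel can be identified. The condition that governs existence is
$$K_\phi(X)\not\subset K_\kappa(X)\ \text{ a.s., for all }\phi\in\mathcal P,\ \kappa\in\mathcal R\text{ with }\phi\ne\kappa. \tag{C}$$
It says that no key is locally a function of a different protected feature.

**Lemma 2.1 (Necessity).** *If (C) fails, then no release, even a randomized one, realizes $(\mathcal P,\mathcal R)$.*

*Proof.* Suppose that $K_\phi(X)\subsetneq K_\kappa(X)$ with positive probability. The ranks $k$ of $\phi$ and $k'$ of $\kappa$ then satisfy $k'<k$. In some component of $D$, the $(k+1)$-minors of $\nabla(\phi,\kappa)$ vanish on a set of positive probability, hence identically. By the rank theorem there is an open set $O$ with $\mu(O)>0$ on which $\kappa=\theta\circ\phi$, where $\theta:\phi(O)\to\mathbb R^{k'}$ is a submersion.

Suppose that $X=G(S,\kappa(X))$ almost surely. Extend $\phi$ by zero outside $D$, and put
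$$B_s=\{z\in\phi(O):\ z=\phi(G(s,\theta(z)))\}.$$
The map $\theta$ is injective on $B_s$ and has fibres of positive dimension. By Fubini's theorem, $B_s$ is Lebesgue null. If $S\perp\phi(X)$, it follows that $\mathbb P(\phi(X)\in B_S)=0$. But this event contains $\{X\in O\}$ up to a null set, a contradiction. ∎

**Remark 2.1 (Other obstructions outside our setting).** For categorical features, incomparability is not enough. Take independent fair bits $Z_1,Z_2$ and $Z_3=Z_1\oplus Z_2$. Given a simultaneously optimal $S$, the bits $Z_1,Z_2$ would be fair and would determine each other, so $S$ would reveal $Z_3$.

Merely continuous features can be worse. Kolmogorov [12] constructed five continuous functions $\phi_j$ on $[0,1]^2$ such that every continuous function on the square is a sum $\sum_j g_j\circ\phi_j$ with continuous $g_j$. A release independent of each of these five features is independent of $X$.

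## 3 A Relaxed Unlearning Framework

From now on we assume (C). We work with joint laws of $y=(x,s)$ on $\mathcal Y=D\times\mathbb R^d\subset\mathbb R^N$, where $N=n+d$. Put $\mathrm{pr}(x,s)=x$ and $\tilde\phi(x,s)=(\phi(x),s)$. Define the *constraints* and the *views* by
$$\mathcal C=\{\mathrm{pr}\}\cup\{\tilde\phi:\phi\in\mathcal P\},\qquad \mathcal V=\{\mathrm{pr}\}\cup\{\tilde\kappa:\kappa\in\mathcal R\}.$$
The kernel of $\mathrm{pr}$ is $0\times\mathbb R^d$, and that of $\nabla\tilde\phi$ is $K_\phi\times0\neq0$. Hence (C) gives
$$\ker\nabla\psi'\not\subset\ker\nabla\psi\quad\text{a.e. on }\mathcal Y,\qquad \psi\in\mathcal V,\ \ \psi'\in\mathcal C\setminus\{\psi\}. \tag{1}$$

Fix an absolutely continuous law $\nu$ for the release. Let $\mathcal M$ be the set of probability densities $\rho$ on $\mathcal Y$, required to be continuous in (An), such that
$$\mathrm{pr}_\#\rho=\mu,\qquad \tilde\phi_\#\rho=\phi_\#\mu\otimes\nu\quad(\phi\in\mathcal P). \tag{2}$$
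A deterministic realization with law $\nu$ is exactly a joint law that satisfies (2) and under which *every view determines $y$*. Thus determinism and recovery are requirements of the same kind.

To measure progress, for a view $\psi$ and a function $g:\mathbb R^N\to[0,1]$ define the *defect*
$$\Phi_{\psi,g}(\pi)=\inf_r\int(g-r\circ\psi)^2\,d\pi .$$
The infimum is the same over all Borel $r$ and over continuous $r$ with values in $[0,1]$.

The next two lemmas reduce one defect while preserving (2) exactly. In both, $\psi$ is a view and $\psi_1,\dots,\psi_m$ are the constraints other than $\psi$.

**Lemma 3.1 (Linear step).** *Assume (Lin). Let $\rho\in\mathcal M$, let $g$ be a nondecreasing $[0,1]$-valued function of one coordinate $y_i$, let $T\ge2$ be an integer, and let $\lambda\ge1$. There is $\rho'\in\mathcal M$ such that*

*(a) $\rho$ and $\rho'$ can be coupled within distance $CT/\lambda$;*

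*(b) $\int|g-r\circ\psi|\,\rho'\le 1/T+CT^{m+2}\omega_\rho(CT/\lambda)$ for some Borel $r$ with values in $[0,1]$;*

*(c) $[\rho']\le CT^{m+2}([\rho]+\lambda)$.*

*The constant $C$ depends only on the linear maps.*

**Lemma 3.2 (Analytic step).** *Assume (An). Let $\rho\in\mathcal M$, let $g:\mathbb R^N\to[0,1]$ be smooth, and put $\Phi=\Phi_{\psi,g}(\rho)$. There are $\rho_\lambda\in\mathcal M$ converging weakly to $\rho$ as $\lambda\to\infty$, with*
$$\limsup_{\lambda\to\infty}\Phi_{\psi,g}(\rho_\lambda)\le\Phi-\Phi^2/64 .$$

See Appendix A for the proofs. Both write information about $g$ into a rapidly oscillating function of $\psi$. By (1), the oscillation nearly averages out along the fibres of every other constraint. The work lies in making this cancellation exact while keeping the density nonnegative.

## 4 Theoretical Guarantees

**Theorem 4.1 (Realizations are dense).** *Assume (C). Let $S_0$ be a possibly randomized release that is independent of each protected feature and has an absolutely continuous law $\nu$. In (An), assume also that $(X,S_0)$ has a continuous density on $\mathcal Y$. Then there are deterministic releases $S_q$, each with law $\nu$ and realizing $(\mathcal P,\mathcal R)$, such that $(X,S_q)\to(X,S_0)$ in law. Moreover:*

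- *if $X,S_0\in L^2$, then $\mathbb E|X-S_q|^2\to\mathbb E|X-S_0|^2$ when $d=n$;*
- *if $S_0$ is deterministic, then $S_q\to S_0$ in probability.*

*Proof.* Let $\overline{\mathcal M}$ be the weak closure of $\mathcal M$ among probability measures on $\mathbb R^N$. It is completely metrizable.

*Step 1 (the starting law).* The law of $(X,S_0)$ lies in $\overline{\mathcal M}$. In (An) this holds by assumption. In (Lin), resample $S_0$ from $\nu$ conditioned on its cell in a fine grid. This preserves (2), and the new joint law is absolutely continuous with respect to $\mu\otimes\nu$. Now let the mesh tend to zero.

*Step 2 (semicontinuity).* Every $\pi\in\overline{\mathcal M}$ has first marginal $\mu$, so it is carried by $\mathcal Y$. All constraints and views are therefore $\pi$-a.e. continuous. By the continuous mapping theorem, (2) holds throughout $\overline{\mathcal M}$.

Put $g_i(y)=1/(1+e^{-y_i})$. For the same reason, each $\Phi_{\psi,g_i}$ is an infimum of continuous functions on $\overline{\mathcal M}$. Hence the sets $\{\Phi_{\psi,g_i}<\varepsilon\}$ are open.

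*Step 3 (density).* Let $O\subset\overline{\mathcal M}$ be open and nonempty, and let $\iota=\inf_{O\cap\mathcal M}\Phi_{\psi,g_i}$. We claim that $\iota=0$.

In (Lin), apply Lemma 3.1 to any $\rho\in O\cap\mathcal M$, choosing first $T$ and then $\lambda$ large. In (An), suppose that $\iota>0$. Choose $\rho\in O\cap\mathcal M$ with defect below $\iota+\iota^2/64$. Lemma 3.2 gives an element of $O\cap\mathcal M$ with defect below $\iota$, a contradiction.

*Step 4 (conclusion).* By Baire's theorem, the laws at which all $\Phi_{\psi,g_i}$ vanish are dense in $\overline{\mathcal M}$. Under such a law every view determines $y$, so it is the law of a deterministic realization.

The distortions converge because the fixed marginals give uniform integrability. If $S_0=f_0(X)$ and $f_1$ is continuous, then
$$\mathbb E\big[1\wedge|S_q-f_1(X)|\big]\to\mathbb E\big[1\wedge|S_0-f_1(X)|\big].$$
Approximating $f_0$ by $f_1$ in $\mu$-measure gives the last claim. ∎

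In (Lin), the theorem applies in particular to the barycentric release for the whole tuple of protected features, whenever that release has a density. An arbitrarily small change, which leaves its law untouched, makes it optimal for each feature separately.

**Theorem 4.2 (Characterization).** *In (Lin) or (An), under the standing assumption, the following are equivalent:*

- *condition (C) holds;*
- *some possibly randomized release realizes $(\mathcal P,\mathcal R)$;*
- *some deterministic release, uniform on $[0,1]$, realizes $(\mathcal P,\mathcal R)$.*

*In particular, a simultaneously optimal release for $\mathcal P$ exists if and only if the kernels $K_\phi(X)$, $\phi\in\mathcal P$, are almost surely pairwise incomparable.*

*Proof.* Under (C), apply Theorem 4.1 to a standard normal $S_0$ independent of $X$, and compose the resulting release with the normal distribution function. The third statement implies the second, and the second implies the first by Lemma 2.1. ∎

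**Corollary 4.1 (Birkhoff–von Neumann theorem of strength $t$).** *Let $\mu$ have a density on $\mathbb R^n$, and let $1\le t<n$. Then $\mu=\int_0^1\mu_s\,ds$ for probability measures $\mu_s$ such that, outside a null set of $s$:*

- *the $\mu_s$ are carried by pairwise disjoint sets;*
- *$\mu_s$ has the same $t$-dimensional coordinate marginals as $\mu$;*
- *under $\mu_s$, any $t$ coordinates determine all the others.*

*Proof.* Let $\mathcal P=\mathcal R$ consist of all projections onto $t$ coordinates, and let $\mu_s$ be the law of $X$ given $S=s$. ∎

Sudakov's theorem is the case $n=2$, $t=1$.

Theorem 4.1 also has a consequence for auditing. A release can show exactly zero leakage for every audited feature and still disclose the record to anyone who holds one of them. To exclude this, the relevant *tuples* of features must themselves be protected.

## 5 Sensitivity of Optimal Releases

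Baire's theorem gives no control on the numerical precision that decoding requires. Iterating Lemma 3.1 with explicit parameters does.

**Theorem 5.1 (Polynomial sensitivity suffices).** *Assume (Lin) and (C). Suppose that $\mathbb E|X|^2<\infty$ and that the density of $X$ has bounded variation. There are a deterministic realization $S$, uniform on $[0,1]$, and a constant $C$ with the following property. For every $\varepsilon\in(0,\frac12)$ there are $\varepsilon^{-C}$-Lipschitz maps $f_\varepsilon$ and $G_{\kappa,\varepsilon}$ such that*
$$\mathbb E|S-f_\varepsilon(X)|\le\varepsilon,\qquad \mathbb E|X-G_{\kappa,\varepsilon}(S,\kappa(X))|\le\varepsilon\quad(\kappa\in\mathcal R).$$

Thus $O(\log(1/\varepsilon))$ binary places of the release and of any one key recover the record to mean error $\varepsilon$. On the other hand, the Lipschitz constants must grow polynomially in the simplest example.

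**Proposition 5.1 (Polynomial sensitivity is necessary).** *Let $X\sim\mathcal N(0,I_2)$, and let $S$ be simultaneously optimal for $X_1$ and $X_2$. Write $X_2=T_S(X_1)$.*

*(a) There is $c>0$ with the following property. If decoders for both keys have mean error at most $\varepsilon$ and are $L$-Lipschitz in the key, with $L\ge1$, then $L^3\varepsilon\ge c$.*

*(b) If $S$ is also optimal for $X_1+X_2$, then for almost every $s$ the map $T_s$ is not Lipschitz on any set of positive measure.*

See Appendix B for both proofs.

## Conclusion

For linear and analytic features with distinct kernels, the finest lifted sigma-algebra can be attained for many features by one release. Local comparability is the only obstruction. These are population-level results: the law of the record is known, and the release is in general only measurable.

**Open problems.**

1. **Rough densities.** Does Theorem 4.2 hold for nonlinear features without continuity of the density?
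2. **Equal kernels.** What happens for distinct nonlinear features that have locally the same level sets? The standing assumption excludes this case.
3. **The exponent.** What is the best exponent in Theorem 5.1? Our upper and lower bounds do not match.

## Appendix A: Supplementary material for Section 3

### A.1 Proof of Lemma 3.1

If $y_i$ is a function of $\psi(y)$, take $\rho'=\rho$. Otherwise $y_i$ is nonconstant on the fibres of $\psi$, so under any density its conditional law given $\psi$ has no atoms.

*Step 1 (a grid of translations).* By (1), there are a linear form $\ell=\xi\cdot\psi$ and vectors $v_j\in\ker\psi_j$ with $\ell(v_j)=1$. For $a\in\{0,\dots,T-1\}^m$ put $w_a=\lambda^{-1}\sum_ja_jv_j$, so that $|w_a|\le\delta:=CT/\lambda$. Define
$$Ah(y)=T^{-m}\sum_ah(y-w_a),\qquad \tau(y)=\min_a\rho(y+w_a).$$
Then
$$A\tau\le\rho,\qquad \|\rho-A\tau\|_1=\|\rho-\tau\|_1\le T^m\omega_\rho(\delta),\qquad \omega_\tau\le T^m\omega_\rho .$$

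*Step 2 (quantile slices).* On each fibre of $\psi$, cut $\tau$ at the quantiles of $y_i$ into $T$ consecutive pieces of equal mass. This gives $\tau=\sum_{t=0}^{T-1}\tau_t$ with $\psi_\#\tau_t=\psi_\#\tau/T$.

The map $\tau\mapsto\tau_t$ commutes with translations and is $6$-Lipschitz in $L^1$. To see the latter, let $\alpha,\beta$ be nonnegative integrable densities on one fibre, with $\theta$-quantiles $q\le q'$. Then
$$\beta(q<y_i\le q')=\theta(\|\beta\|_1-\|\alpha\|_1)+(\alpha-\beta)(y_i\le q)\le2\|\alpha-\beta\|_1 .$$
Hence $\|\alpha1_{\{y_i\le q\}}-\beta1_{\{y_i\le q'\}}\|_1\le3\|\alpha-\beta\|_1$, and each slice is a difference of two such truncations. It follows that
$$\omega_{\tau_t}\le6T^m\omega_\rho. \tag{3}$$

*Step 3 (an exact exchange).* Let $E_t=\{y:\lfloor\lambda\ell(y)\rfloor\equiv t \bmod T\}$. For an offset $o\in\{0,\dots,T-1\}$ to be chosen, put
$$\rho'=\rho-A\tau+T\sum_t1_{E_{t+o}}A\tau_t\ \ge0 .$$
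Fix $y$ and all entries of $a$ except $a_j$. As $a_j$ varies, $\psi_j(y+w_a)$ is constant, and $y+w_a$ visits each stripe $E_t$ exactly once. Therefore $T1_{E_{t+o}}A\tau_t$ and $A\tau_t$ have the same image under $\psi_j$. The first is obtained from the second by changing $a_1$ to the value that lands in $E_{t+o}$, which proves (a).

The stripes are unions of fibres of $\psi$, and $\psi_\#A\tau_t=\psi_\#A\tau/T$ by linearity. Hence also $\psi_\#\rho'=\psi_\#\rho$. Thus $\rho'\in\mathcal M$.

*Step 4 (decoding).* Put $\sigma_o=T\sum_t1_{E_{t+o}}\tau_t$. Step 1 and (3) give
$$\|\rho'-\sigma_o\|_1\le7T^{m+2}\omega_\rho(\delta).$$
Under $\sigma_o$, the value $u=\psi(y)$ reveals the slice index $t$, which confines $g$ to an interval $I_t(u)$. For each $u$, the lengths of these intervals sum to at most $1$. Let $r(u)$ be the left endpoint of the revealed interval.

Since $\psi_\#\sigma_o=\psi_\#\tau$ does not depend on $o$, the average over $o$ of $\int|g-r\circ\psi|\,\sigma_o$ is at most $1/T$. Choosing the best offset proves (b).

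*Step 5 (variation).* Let $h\ge0$ have bounded variation. The density $\bar h$ of $\ell_\#h$ has variation at most $C[h]$, so
$$\sum_{k\in\mathbb Z}\bar h(z+k/\lambda)\le\lambda\|h\|_1+C[h]\quad\text{for a.e. }z .$$
Translation by $v$ changes $1_{E_t}$ only where $\ell$ is within $|\ell(v)|$ of $\mathbb Z/\lambda$. Hence $[1_{E_t}h]\le C([h]+\lambda\|h\|_1)$. Applying this to $h=A\tau_t$ and using (3) proves (c). ∎

### A.2 Common multiples of differential operators

The fibres of nonlinear features need not contain closed grids. We replace the grid by a differential operator.

Let $U\subset\mathbb R^N$ be open and connected, and let $F$ be the fraction field of the real-analytic functions on $U$. Let $\mathcal D$ be the ring of differential operators with coefficients in $F$. The *principal symbol* of an operator is its top-order part, read as a polynomial in commuting variables. Principal symbols multiply, and
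$$\operatorname{ord}(PQ-QP)\le\operatorname{ord}P+\operatorname{ord}Q-1 .$$
Fix $\zeta\in\mathbb R^N$. Call an operator *normalized* if its principal symbol, evaluated at $\zeta$, is the constant function $1$.

**Lemma A.1.** *If $P_1,\dots,P_m$ are normalized, there are normalized $B_1,\dots,B_m$ with $P_1B_1=\dots=P_mB_m$.*

*Proof.* By induction it suffices to treat two operators $P,Q$, of orders $p,q$. Let $J=P\mathcal D+Q\mathcal D$.

By Hilbert's basis theorem, the ideal generated by the principal symbols of elements of $J$ is generated by the symbols of finitely many of them, say $J_1,\dots,J_e$. Repeatedly subtracting leading terms writes any $H\in J$ as $\sum_l J_lC_l$ with $\operatorname{ord}C_l\le\operatorname{ord}H$. Now expand each $J_l$ in terms of $P$ and $Q$. This gives a constant $c$ such that every $H\in J$ satisfies
$$H-QR\in P\mathcal D\quad\text{for some }R\text{ with }\operatorname{ord}R\le\operatorname{ord}H+c. \tag{4}$$

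Define $H_0=Q$ and $H_{k+1}=H_kP-PH_k$. By induction,
$$H_k-QP^k\in P\mathcal D,\qquad \operatorname{ord}H_k\le q+k(p-1).$$
Take $k>q+c$ and apply (4) to $H_k\in J$. The resulting $R$ has order less than $kp$, so $B=P^k-R$ is normalized. Also $QB=PB'$ for some $B'$. Comparing principal symbols shows that $B'$ is normalized. ∎

### A.3 Proof of Lemma 3.2

We may assume that $\Phi>0$.

*Step 1 (local operators).* By (1), for almost every $y$, the vectors $\xi$ for which $\xi\cdot\nabla\psi(y)$ vanishes on some $\ker\nabla\psi_j(y)$ form a finite union of proper subspaces. By Fubini's theorem, we can fix one $\xi\ne0$ that avoids these subspaces for almost every $y$.

Near almost every point, there are then analytic coordinates $(u,v)$ with $u=\psi$, and analytic vector fields $V_j$ with
$$V_j\psi_j=0,\qquad V_j(\xi\cdot u)=1 .$$
In such a chart we represent measures by their densities with respect to $du\,dv$.

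The operators $P_jh=\operatorname{div}(hV_j)$ are normalized for $\zeta=(\xi,0)$. Lemma A.1 gives a normalized operator $L=P_1B_1=\dots=P_mB_m$. Remove from the chart the zeros of the denominators of all coefficients, a relatively closed null set. On what remains,
$$(\psi_j)_\#(Lh)=0\qquad\text{for all }h\in C_c^\infty\text{ and all }j. \tag{5}$$
Indeed, for smooth $f$, integration by parts gives $\int(f\circ\psi_j)P_jB_jh=-\int V_j(f\circ\psi_j)\,B_jh=0$.

*Step 2 (product bumps).* Fix $\eta>0$. Countably many of these charts cover almost all of the open set $\{\rho>0\}$. Exhaust it, up to small mass, by finitely many disjoint coordinate cubes $U_\alpha\times W_\alpha$. Take each cube relatively compact in its chart and in $\{\rho>0\}$, and so small that $g$ oscillates by at most $\eta$ on it. Write $L_\alpha$ for the operator of its chart.

Since $\rho$ is continuous, sufficiently small cubes support a measure
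$$\tau=\sum_\alpha a_\alpha(u)\chi_\alpha(v)\le\rho,\qquad\|\rho-\tau\|_1\le\eta .$$
Here each term is written in its own chart, $a_\alpha\in C_c^\infty(U_\alpha)$ and $\chi_\alpha\in C_c^\infty(W_\alpha)$ are nonnegative, and $\int\chi_\alpha=1$.

Put $g_\alpha(u)=\int g\chi_\alpha\,dv$ and $a=\sum_\alpha a_\alpha$. Put $\bar g=\sum_\alpha a_\alpha g_\alpha/a$ where $a>0$, and $\bar g=0$ elsewhere. Testing the defect with $\bar g$ gives
$$\Phi\le\eta+\eta^2+\int\sum_\alpha a_\alpha(g_\alpha-\bar g)^2\,du .$$
Choose $\eta$ so that $\eta+\eta^2<\Phi/2$.

*Step 3 (matching the cubes).* Define a differential operator on $U_\alpha$ by
$$Q_\alpha c=\int L_\alpha\big(c(u)\chi_\alpha(v)\big)\,dv .$$
Its coefficients are analytic. Its terms of order $\operatorname{ord}L_\alpha$ come from the pure $u$-derivatives of that order in $L_\alpha$, and their symbol at $\xi$ is $\int\chi_\alpha=1$. So $Q_\alpha$ is normalized for $\xi$ and has the same order as $L_\alpha$.

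For each pair $\alpha\ne\beta$ with $U_\alpha\cap U_\beta\neq\emptyset$, apply Lemma A.1 on this convex set. We obtain normalized operators with
$$Q_\alpha R_{\alpha\beta}=Q_\beta R_{\beta\alpha}. \tag{6}$$
Let $e_{\alpha\beta}=e_{\beta\alpha}$ be the order of this product.

Within $\operatorname{supp}a_\alpha\cap\operatorname{supp}a_\beta$, the zeros of the denominators of these operators form a compact null set. Choose a smooth cutoff $0\le\theta(u)\le1$, compactly supported in $\{a>0\}$ and away from all these sets, such that
$$M:=\int\theta\sum_\alpha a_\alpha(g_\alpha-\bar g)^2\,du\ \ge\ \Phi/2 .$$

*Step 4 (the wave).* Put $c_{\alpha\beta}=\theta a_\alpha a_\beta(g_\alpha-g_\beta)/(2a)$, so that $c_{\beta\alpha}=-c_{\alpha\beta}$. Summing over the ordered pairs from Step 3, define
$$h_\lambda=\operatorname{Re}\sum_{\alpha\neq\beta}(\mathrm i\lambda)^{-e_{\alpha\beta}}\,L_\alpha\Big(\chi_\alpha\,R_{\alpha\beta}\big(c_{\alpha\beta}\,e^{\mathrm i\lambda\xi\cdot u}\big)\Big).$$
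By (5), $(\psi_j)_\#h_\lambda=0$ for every $j$. By (6), the images under $\psi$ of the terms $(\alpha,\beta)$ and $(\beta,\alpha)$ cancel, so $\psi_\#h_\lambda=0$.

All the operators are normalized. Hence, uniformly,
$$h_\lambda=b\cos(\lambda\xi\cdot u)+O(1/\lambda),\qquad b=\frac\theta2\sum_\alpha(g_\alpha-\bar g)\,a_\alpha\chi_\alpha .$$
We have $|b|\le\rho/2$, and the $h_\lambda$ are smooth and supported in one compact subset of $\{\rho>0\}$. Therefore $\rho_\lambda=\rho+h_\lambda\in\mathcal M$ for large $\lambda$. The Riemann–Lebesgue lemma gives $\rho_\lambda\to\rho$ weakly.

*Step 5 (the gain).* Let $r_0(u)$ be the conditional mean of $g$ given $\psi=u$ under $\rho$, and put $r_\lambda=r_0+t\cos(\lambda\xi\cdot u)$ with $t>0$. Orthogonality gives
$$\int(g-r_\lambda\circ\psi)^2\rho\le\Phi+t^2 .$$
Using $\psi_\#h_\lambda=0$ and then the Riemann–Lebesgue lemma,
$$\int(g-r_\lambda\circ\psi)^2h_\lambda=\int\big(g^2-2g\,r_\lambda\circ\psi\big)h_\lambda\ \longrightarrow\ -t\int gb=-\frac{tM}2\le-\frac{t\Phi}4 .$$
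Adding the two estimates with $t=\Phi/8$ proves the lemma. ∎

## Appendix B: Supplementary material for Section 5

### B.1 Proof of Theorem 5.1

Let $\nu$ be uniform on $[0,1]$ and $\rho_0=\mu\otimes\nu$. Then $[\rho_0]<\infty$, and all laws satisfying (2) have the same finite second moment. Put $m=|\mathcal C|$, which bounds the parameter $m$ of Lemma 3.1. Choose a large integer $\Lambda_0\ge[\rho_0]$, and set $\Lambda_{q+1}=\Lambda_q^{4m+15}$.

We cycle through the finitely many pairs $(\psi,i)$. At step $q$, suppose that $[\rho_q]\le\Lambda:=\Lambda_q$, and write $\Lambda'=\Lambda_{q+1}$. Let $\hat y_i$ be $y_i$ clipped to $[-\Lambda,\Lambda]$. Apply Lemma 3.1 with
$$g=\frac{\hat y_i+\Lambda}{2\Lambda},\qquad T=\Lambda^2,\qquad\lambda=T^{m+5}.$$
After rescaling the decoder, we obtain $\rho_{q+1}\in\mathcal M$ and a Borel function $|r|\le\Lambda$ with
$$\mathcal W_1(\rho_q,\rho_{q+1})\le\Lambda^{-8},\qquad[\rho_{q+1}]\le\Lambda',\qquad\int|\hat y_i-r\circ\psi|\,\rho_{q+1}\le C/\Lambda .$$

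Mollify $r$ at scale $\delta=(\Lambda')^{-2}$. The result $r_q$ is $C(\Lambda')^3$-Lipschitz. A shift of the argument of $r$ by at most $\delta$ lifts to a shift of $y$ by at most $C\delta$. By a change of variables, mollification therefore adds at most $C\delta+C\Lambda\delta[\rho_{q+1}]\le C/\Lambda$ to the last integral.

The $\rho_q$ converge in the Wasserstein distance $\mathcal W_1$ to a law $\pi$ satisfying (2), and $\mathcal W_1(\rho_{q+1},\pi)\le2(\Lambda')^{-8}$. Replacing $\rho_{q+1}$ by $\pi$ thus costs at most $C(\Lambda')^{-5}$. Removing the clipping costs at most $C/\Lambda$, by the second moment bound. Hence
$$\int|y_i-r_q\circ\psi|\,d\pi\le C/\Lambda_q .$$
Every pair $(\psi,i)$ recurs infinitely often, so every view determines $y$ under $\pi$. Thus $\pi$ is the law of a deterministic realization.

Given $\varepsilon$, take the first $q$ with $\Lambda_q\ge CN/\varepsilon$. The next full cycle supplies all the required maps, with $f_\varepsilon$ coming from the view $\mathrm{pr}$. Their Lipschitz constants are at most a fixed power of $\Lambda_q$, hence of $1/\varepsilon$. ∎

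### B.2 Proof of Proposition 5.1

Let $\gamma$ be the standard Gaussian measure on $\mathbb R$. For almost every $s$, the map $T_s$ preserves $\gamma$ and is injective on a set of full measure.

(a) Suppose that there are pairs of decoders with $L_k^3\varepsilon_k\to0$. Along a subsequence, their conditional errors given $S=s$ are bounded by numbers $\varepsilon_k(s)$ with $L_k^3\varepsilon_k(s)\to0$, for almost every $s$. Fix such an $s$. Let $r_k$ be the estimate of $X_2$ from $X_1$, and $r_k'$ the estimate of $X_1$ from $X_2$.

The function $e_k=r_k'\circ r_k-\mathrm{id}$ is $2L_k^2$-Lipschitz, and $\|e_k\|_{L^1(\gamma)}\le2L_k\varepsilon_k(s)$. If $|e_k|\ge\eta$ at some point of a compact set $K$, where $0<\eta\le1$, then $\|e_k\|_{L^1(\gamma)}\ge c_K\eta^2/L_k^2$. Hence $e_k\to0$ locally uniformly.

Pass to a further subsequence along which $r_k\to T_s$ almost everywhere, and let $z_1<z_2<z_3$ be points of convergence. Suppose that $r_k(z_2)$ does not lie between $r_k(z_1)$ and $r_k(z_3)$. The intermediate value theorem then gives $z,z'\in[z_1,z_3]$ with
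$$r_k(z)=r_k(z'),\qquad z'-z\ge\min(z_2-z_1,\,z_3-z_2).$$
Since $z'-z=e_k(z)-e_k(z')$, this is impossible for large $k$.

Thus $T_s$ preserves betweenness, and so is monotone, on a set of full measure. As it preserves $\gamma$, it equals $\pm\mathrm{id}$ almost everywhere. This gives $|X_1|=|X_2|$ almost surely, a contradiction.

(b) The map $R_s(z)=(z+T_s(z))/\sqrt2$ now also preserves $\gamma$ and is injective on a set of full measure. Suppose that $T_s$ is Lipschitz on a measurable set $E$. Apply the area formula to a Lipschitz extension. Almost everywhere on $E$,
$$|T_s'|=e^{(T_s^2-z^2)/2},\qquad|1+T_s'|=\sqrt2\,e^{(R_s^2-z^2)/2}.$$
So for almost every $z\in E$, the point $(z,T_s(z))$ lies in
$$\Gamma=\Big\{x:\ \big(e^{x_1^2/2}\pm e^{x_2^2/2}\big)^2=2e^{(x_1+x_2)^2/2}\ \text{for one of the signs}\Big\}.$$
Both equations are analytic and fail at the origin, so $\Gamma$ is Lebesgue null. Hence $\mathbb P(X\in\Gamma\mid S=s)=0$ for almost every $s$. For each such $s$, this forces $\gamma(E)=0$. ∎
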